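\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ov}{ov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\boldsymbol{\pi}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prt}{\mathrm{par}}
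\newcommand{\alm}{\mathrm{ae}}
\newcommand{\exa}{\mathrm{ex}}

\title{How much can extra copies help?\\ Sharp bounds for weakly correlated Gaussian alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vassaux and Massouli\'e showed that observing $p$ correlated Gaussian graphs instead of two divides the critical squared correlation for alignment by $p/2$. We determine how far this factor can vary when vertex relabellings are replaced by an arbitrary group $\G$ of permutations of $d$ Gaussian weights. We assume that $\log|\G|=o(d)$ and that the two-copy threshold is of order $\log|\G|/d$. For fixed $p$, the factor always lies in $[1,p/2]$ for partial alignment, and in $[p/2,p-1]$ for almost exact and exact alignment. Explicit groups show that none of these endpoints can be improved. For partial and almost exact alignment, our comparison with two copies also holds when $p$ grows arbitrarily fast, once signal strength is measured by total correlation. In particular, an all-or-nothing transition for two copies forces one for every number of copies, at an explicit location.
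\end{abstract}

\section{Introduction}

\subsection{The alignment problem over a permutation group}

In Gaussian multi-graph alignment, one observes $p$ noisy copies of a weighted graph, each with its vertices shuffled, and tries to undo the shuffles. The same question arises for hypergraphs, databases, or signals observed up to a shift. These problems differ only in the group which acts on the weights.

Formally, let $E$ be a set of size $d$ and let $\G$ be a nontrivial group of permutations of $E$, which we identify with their $d\times d$ matrices. Let $G^{(1)},\dots,G^{(p)}\in\R^E$ be random weights. The vectors $(G^{(i)}_e)_{i\le p}$, for $e\in E$, are independent and centred normal, with covariance matrix $\Sigma$ having diagonal entries $1$ and off-diagonal entries $\rho\in[0,1)$. Independently, let $\bi^*=(\pi_1^*=\Id,\pi_2^*,\dots,\pi_p^*)$, with $\pi_2^*,\dots,\pi_p^*$ i.i.d.\ uniform in $\G$. We observe
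\[
\pi_1^*G^{(1)},\ \dots,\ \pi_p^*G^{(p)}
\]
and wish to estimate $\bi^*$. The objects $E,\G,\rho$ and $p\ge2$ may all depend on a parameter $n\to\infty$. Throughout the paper we assume that
\begin{equation}\label{H}
\ell:=\log|\G|=o(d). \tag{H}
\end{equation}
The \textbf{graph model} of \cite{VM} is the case where $\G=\mathcal S_n$ acts on the $\binom n2$ edges of the complete graph.

The overlap $\ov(g,g')=\frac1d\Tr(g^Tg')$ is the proportion of $E$ on which $g$ and $g'$ agree. In the graph model it is the square of the vertex overlap, up to $O(1/n)$.

\begin{definition}\label{def}
Estimators may use all $p$ copies. \textbf{Partial alignment is intractable} if $\ov(\hat\pi_2,\pi_2^*)\to0$ in probability for every estimator. \textbf{Almost exact alignment is feasible} if $\ov(\hat\pi_2,\pi_2^*)\to1$ in probability for some estimator. \textbf{Exact alignment is feasible} if $\Proba(\hat\bi=\bi^*)\to1$ for some estimator.
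\end{definition}

By symmetry, the first two notions are unchanged if the overlap is averaged over the copies $2,\dots,p$. They are the ``weak'' notions of \cite{VM}. Intractability in this sense is the stronger of the two kinds considered there, and for fixed $p$ the two kinds of almost exact alignment coincide.

\subsection{Previous works}

For two Gaussian graphs, the problem passes from intractable to exactly solvable at $\rho^2=4\log n/n$ (\cite{Gan}, \cite{WXY}). Vassaux and Massouli\'e \cite{VM} proved that, for fixed $p$, the same jump occurs at $\rho^2=8\log n/(pn)$. Their converse is a second moment argument, which uses a count of tuples of permutations and an inequality for maximal spanning trees. Even and Ganassali \cite{EG} found the thresholds for growing $p$ up to constant factors. Ameen and Hajek studied detection \cite{AH1}, and the converse bounds obtained by revealing all alignments but one \cite{AH2}.

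Other groups have been treated one at a time. Wang and Hu \cite{WH1} found the threshold for multi-view planted matching, which covers shuffled databases. In \cite{WH2} they added unknown rotations, using an auxiliary synchronisation experiment and the convexity of its divergence. That work is the closest to our Section~\ref{few}; see Remark~\ref{rkWH}. Romanov, Bendory and Ordentlich \cite{RBO} studied the estimation of a Gaussian signal from many cyclically shifted copies. Gaussian synchronisation over a fixed group, as $p\to\infty$, is analysed in \cite{PWBM} and \cite{YWF}. For a single Gaussian channel, Niles-Weed and Zadik \cite{NZ} gave general criteria for an all-or-nothing transition.

These results leave open whether the factor $p/2$ in \cite{VM} is special to graphs, and whether another alignment problem could benefit more from extra copies.

\subsection{Contributions}

To compare different values of $p$, we measure correlation by
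\begin{equation}\label{tau}
\tau=-\frac{\log\det\Sigma}{p-1}=-\log(1-\rho)-\frac{\log(1+(p-1)\rho)}{p-1}.
\end{equation}
We say that the problem has \textbf{strength} $\theta$ if
\[
\tau=\theta\tau_0,\qquad\text{where }\tau_0=2\ell/d .
\]
Thus $\theta$ is the total correlation of the aligned copies divided by the entropy of $\bi^*$. For fixed $p$ and $\theta$, we have $\rho^2\sim 2\theta\tau_0/p$.

Let $\theta_p^{\prt}$ be the supremum of the fixed strengths at which partial alignment is intractable. Let $\theta_p^{\alm}$ and $\theta_p^{\exa}$ be the infima of those at which almost exact and exact alignment are feasible. We use the conventions $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Our first result is that the transition window for $p$ copies is nested inside the window for two.

\begin{theorem}\label{main}
Consider any sequence of groups satisfying \eqref{H}.
\begin{enumerate}
\item[(i)] For every sequence $p=p_n\ge2$, bounded or not,
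\[
\theta_2^{\prt}\le\theta_p^{\prt}\le\theta_p^{\alm}\le\theta_2^{\alm}.
\]
\item[(ii)] For every fixed $p$, we also have $\theta_p^{\exa}\le\theta_2^{\exa}$.
\end{enumerate}
\end{theorem}

In the graph model, the three two-copy thresholds equal $1$ by \cite{WXY}. The Gaussian theorem of \cite{VM} is therefore a consequence of the two-graph theorem, with no further information about $\mathcal S_n$. The same deduction works for other groups.

\begin{corollary}\label{aon}
Assume \eqref{H}. If $\theta_2^{\prt}=\theta_2^{\alm}=\theta_c$, then $\theta_p^{\prt}=\theta_p^{\alm}=\theta_c$ for every sequence $p=p_n$. This holds with $\theta_c=1$ if $|\G|\to\infty$ and, for each $q\in[0,1]$,
\begin{equation}\label{nz}
\frac{\#\{g\in\G:\ov(g,\Id)\ge q\}}{|\G|}\le|\G|^{-\frac{2q}{1+q}+o(1)}.
\end{equation}
\end{corollary}

For instance, \eqref{nz} holds for $k$-uniform hypergraphs on $n$ vertices, for each fixed $k\ge2$. For fixed $p$, their threshold is $\rho^2=4\,k!\log n/(pn^{k-1})$. It also holds for functions on $\mathbb F_2^n$ observed up to an invertible linear change of variables.

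Now fix $p$. For $\bullet\in\{\prt,\alm,\exa\}$ such that $0<\theta_2^\bullet<\infty$, define the \textbf{gain}
\[
\Gamma_p^\bullet=\frac p2\cdot\frac{\theta_2^\bullet}{\theta_p^\bullet}.
\]
This is the factor by which the critical value of $\rho^2$ drops when two copies are replaced by $p$ copies.

\begin{corollary}\label{gain}
Assume \eqref{H} and fix $p$. Whenever they are defined, the gains satisfy
\[
1\le\Gamma_p^{\prt}\le\frac p2,\qquad
\frac p2\le\Gamma_p^{\alm}\le p-1,\qquad
\frac p2\le\Gamma_p^{\exa}\le p-1 .
\]
\end{corollary}

The factor found in \cite{VM} is thus extremal in two ways. It is the largest possible gain for partial alignment, and the smallest possible gain for almost exact or exact alignment. The outer bounds $1$ and $p-1$ are elementary. Our second theorem shows that they cannot be improved either.

\begin{theorem}\label{examples}
Fix $p\ge3$ and $\eps>0$. There are sequences of abelian permutation groups satisfying \eqref{H} for which, respectively,
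\begin{enumerate}
\item[(i)] $0<\theta_2^{\prt}<\infty$ and $\Gamma_p^{\prt}\le1+\eps$;
\item[(ii)] $0<\theta_2^{\alm}=\theta_2^{\exa}<\infty$ and $\Gamma_p^{\alm}=\Gamma_p^{\exa}\ge p-1-\eps$.
\end{enumerate}
\end{theorem}

In the first example, the $p-2$ extra copies barely move the threshold for partial alignment.

All of these results are information-theoretic and concern Gaussian weights; we make no claim about efficient algorithms or the Erd\H os--R\'enyi model. Some restriction on $p$ is needed in Theorem~\ref{main}(ii), since in the graph model the partial and exact thresholds separate when $\log p\gg\log n$ \cite{EG}.

Theorem~\ref{main}(i) rests on one inequality for the mutual information, Theorem~\ref{ineq}. For fixed $p$, the reason behind it is that information is concave in the pairwise signal-to-noise ratios, and that the complete graph on the $p$ copies is an average of stars. This takes the place of the spanning tree inequality of \cite{VM}. When $p\rho$ is of order one, the problem no longer reduces to pairwise observations, and we use a discrete maximum principle instead.

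\subsection{Structure of the paper and notation}

Section~\ref{frame} expresses the thresholds in terms of mutual information. Section~\ref{proofmain} proves Theorem~\ref{main} and its corollaries, and Section~\ref{proofex} proves Theorem~\ref{examples}. The appendices contain standard bounds on quadratic forms and the proof of one lemma.

Logarithms are natural. We write $I$ for mutual information, $H$ for entropy, and $\N$ for the standard normal law in any dimension. The symbols $W,W',W_i,\dots$ denote standard normal vectors or matrices, independent of each other and of everything else. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The order on symmetric matrices is $\preceq$, and $h+v$ stands for $h+v\Id$ when $h$ is a matrix and $v$ a scalar. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Finally,
\[
\delta=\sqrt{\tau_0}=o(1),\qquad f(x)=x-\log(1+x).
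\]

\section{Alignment and mutual information}\label{frame}

\subsection{Gaussian channels}

We use the following known facts, the I-MMSE relation and its matrix form (\cite{GSV}, \cite{PP}, \cite{RPD}).

\begin{proposition}\label{immse}
Let $S$ be a random vector with finite fourth moment, let $\D$ be side information, and let $T=BS+W$ for a fixed matrix $B$. Then $I(S;T\mid\D)$ depends on $B$ only through $h=B^TB$. It is a concave function of $h\succeq0$. Its gradient is $\frac12\E\Cov(S\mid T,\D)$, which is continuous and nonincreasing in $h$.
\end{proposition}

The conditional form follows from the unconditional one by averaging over $\D$. Equivalently, the divergence
\begin{equation}\label{div}
\E\KL(\Proba_{T\mid\D}\,\|\,\N)=\tfrac12\E|BS|^2-I(S;T\mid\D)
\end{equation}
is convex in $h$, with nondecreasing gradient $\frac12\E[\hat S\hat S^T]$, where $\hat S=\E[S\mid T,\D]$.

The next lemma is an interpolation in the style of the Sudakov--Fernique inequality.

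\begin{lemma}\label{compare}
Let $\sigma$ take finitely many values. Let $A(\sigma)$ and $B(\sigma)$ be vector-valued functions of $(\sigma,\D)$ with finite fourth moments. Then
\[
I(\sigma;A(\sigma)+W\mid\D)-I(\sigma;B(\sigma)+W'\mid\D)
\le\frac14\E\max_{\sigma'}\Big(|A(\sigma)-A(\sigma')|^2-|B(\sigma)-B(\sigma')|^2\Big).
\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$, observe both $\sqrt x A(\sigma)+W$ and $\sqrt{1-x}B(\sigma)+W'$. By Proposition~\ref{immse}, the derivative of the conditional information in $x$ is $\frac14\E[|A(\sigma)-A(\sigma')|^2-|B(\sigma)-B(\sigma')|^2]$, where $\sigma'$ is a fresh sample from the posterior. Bound this by the maximum and integrate.
\end{proof}

\subsection{A description of the model}

Set $a=\rho/(1-\rho)$. After scaling by $\sqrt{1+a}$, the observations can be written as
\[
Y_i=\sqrt a\,\pi_i^*X+W_i\qquad(1\le i\le p),
\]
where $X\sim\N$ in $\R^d$ is independent of $\bi^*$. From \eqref{tau},
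\begin{equation}\label{taua}
\begin{gathered}
(p-1)\tau=f(pa)-pf(a),\qquad \frac{\partial\tau}{\partial a}=\frac{pa}{(1+a)(1+pa)},\\
\frac{pa^2}{2(1+a)(1+pa)}\le\tau\le\min\Big(a,\frac{pa^2}2\Big).
\end{gathered}
\end{equation}
At any fixed strength, \eqref{H} gives $\tau\to0$, and hence $a\to0$.

Let $m_p(\theta)=\frac1d\E\|\E[\pi_2^*\mid Y]\|_F^2$ at strength $\theta$. A sample from the posterior has expected overlap $m_p$ with $\pi_2^*$. By Cauchy--Schwarz, no estimator has expected overlap above $\sqrt{m_p}$. So partial alignment is intractable if and only if $m_p\to0$, and almost exact alignment is feasible if and only if $m_p\to1$. Adding noise lowers $a$, so $m_p$ and the optimal probability of exact alignment are nondecreasing in $\theta$.

Write $Y_{<k}$ for the concatenation of $Y_1,\dots,Y_{k-1}$, and define the $d\times(k-1)d$ matrix
\[
B_k(\bi)=\big[\,\pi_k\pi_1^{-1}\ \cdots\ \pi_k\pi_{k-1}^{-1}\,\big].
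\]
By Gaussian regression, given $(\bi^*,Y_{<k})$, a deterministic multiple of $Y_k$ has the law of
\begin{equation}\label{reg}
\sqrt{c_k}\,B_k(\bi^*)Y_{<k}+W,\qquad c_k=\frac{a^2}{(1+(k-1)a)(1+ka)}.
\end{equation}
Suppose that $\pi_2^*,\dots,\pi_{p-1}^*$ are revealed. By \eqref{reg}, estimating $\pi_p^*$ then amounts to estimating a uniform $g\in\G$ from
\begin{equation}\label{two}
(\xi,\ \sqrt t\,g\xi+W),\qquad \xi\sim\N\text{ independent of }g,
\end{equation}
with $t=t_+:=(p-1)a^2/(1+pa)$. For $p=2$ nothing is revealed, so the two-copy problem is exactly \eqref{two} with $t=e^\tau-1$.

\subsection{Two copies}

For $g$ uniform in $\G$, set
\[
J(t)=I(g;\sqrt t\,g+W),\qquad J^\circ(t)=I(g;\sqrt t\,g\xi+W\mid\xi).
\]
The matrices $(g-g')^T(g-g')$ take at most $|\G|$ values and have operator norm at most $4$. Lemma~\ref{quad}(i), in Appendix~\ref{appquad}, therefore gives
\begin{equation}\label{iso}
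\E\max_{g,g'\in\G}\Big||(g-g')\xi|^2-\|g-g'\|_F^2\Big|\le Cd\delta .
\end{equation}

\begin{lemma}\label{twocopies}
For $t=O(\tau_0)$ we have $J^\circ(t)=J(t)+o(\ell)$. For fixed $\theta>0$,
\[
J(\theta\tau_0)=\ell\int_0^\theta(1-m_2(x))\,dx+o(\ell).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{compare} and \eqref{iso} give $|J^\circ(t)-J(t)|\le Ctd\delta$. Next, with $g'$ a posterior sample in \eqref{two},
\[
(J^\circ)'(t)=\tfrac14\E|(g-g')\xi|^2=\tfrac d2(1-m_2)+O(d\delta).
\]
Integrate this, substituting $t=e^{x\tau_0}-1$.
\end{proof}

\subsection{Criteria for any number of copies}

Introduce auxiliary observations $Z_i=\sqrt s\,\pi_i^*+W_i'$ for $2\le i\le p$, and set
\[
I_p(\theta,\eta)=I(\bi^*;Y,Z)\quad\text{at strength $\theta$, with } s=\eta\tau_0 .
\]

\begin{lemma}\label{criteria}
Let $p=p_n$ be arbitrary and let $\theta>0$ be fixed.
\begin{enumerate}
\item[(i)] If $I_p(\theta,\eta)\ge(p-1)(\theta+\eta)\ell-o(p\ell)$ for some fixed $\eta>0$, then $m_p(\theta)\to0$.
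\item[(ii)] If $I_p(\theta,0)-I_p(\theta',0)=o(p\ell)$ for some fixed $0<\theta'<\theta$, then $m_p(\theta)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The information $I(\bi^*;Y)$ is at most the expected divergence of $\Proba_{Y\mid\bi^*}$ from any fixed law. Taking the normal law with covariance $(1+a)\Id$ gives
\[
I_p(\theta,0)\le-\tfrac d2\log\det\Sigma=(p-1)\theta\ell.
\]
By concavity in $s$,
\[
I_p(\theta,\eta)\le I_p(\theta,0)+(p-1)\eta\ell\,(1-m_p(\theta)).
\]
The claim follows.

(ii) Let $\kappa=pa/(1+pa)$ and
\[
S=\E[X\mid Y,\bi^*]=\frac{\sqrt a}{1+pa}\sum_i(\pi_i^*)^{-1}Y_i .
\]
This vector is normal with covariance $\kappa\Id$. Differentiating $I(\bi^*;Y)=I(\bi^*,X;Y)-I(X;Y\mid\bi^*)$ yields
\[
\frac{\partial}{\partial a}I(\bi^*;Y)=\frac12\sum_{i=1}^p e_i,\qquad
e_i=\E\big|\pi_i^*X-\E[\pi_i^*X\mid Y]\big|^2-\frac d{1+pa}.
\]
The pairs $(\pi_i^*X,Y_i)$ are exchangeable, because the law of $X$ is $\G$-invariant. So the $e_i$ have a common value $e$, and by orthogonality $e=\E|\pi_i^*S-\E[\pi_i^*S\mid Y]|^2$.

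Let $\bi'$ be a posterior sample, and define $S'$ from $(Y,\bi')$ as $S$ is defined from $(Y,\bi^*)$. Then $\E|\pi_i^*S-\pi_i'S'|^2=2e$ for every $i$, including $i=1$. Since
\[
|(\pi_2^*-\pi_2')S|\le|\pi_2^*S-\pi_2'S'|+|S'-S|,
\]
we obtain from \eqref{iso} that
\[
8e\ge\E|(\pi_2^*-\pi_2')S|^2\ge2\kappa d\,(1-m_p-C\delta).
\]
Now $e\ge0$, $\kappa\ge\partial\tau/\partial a$, and $m_p$ is nondecreasing. Integrating gives
\[
I_p(\theta,0)-I_p(\theta',0)\ge\tfrac14\,p\ell\,(\theta-\theta')(1-m_p(\theta)-C\delta).\qedhere
\]
\end{proof}

\section{From two copies to many: proof of Theorem \ref{main}}\label{proofmain}

\subsection{The information inequality}

\begin{theorem}\label{ineq}
Assume \eqref{H}. For every sequence $p=p_n\ge2$ and all fixed $\theta>0$ and $\eta\ge0$,
\[
I_p(\theta,\eta)\ge(p-1)\,J\big((\theta+\eta)\tau_0\big)-o(p\ell).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}(i), assuming Theorem \ref{ineq}]
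The middle inequality follows from the monotonicity of $m_p$.

Let $0<\theta<\theta+\eta<\theta_2^{\prt}$. Lemma~\ref{twocopies} gives $J((\theta+\eta)\tau_0)=(\theta+\eta)\ell-o(\ell)$. Theorem~\ref{ineq} and Lemma~\ref{criteria}(i) then give $m_p(\theta)\to0$.

Now let $\theta_2^{\alm}<\theta'<\theta$. The $\pi_i^*$ are independent, so the chain rule and \eqref{two} give
\[
I_p(\theta,0)\le\sum_{i=2}^pI\big(\pi_i^*;Y\mid(\pi_j^*)_{j\ne i}\big)=(p-1)J^\circ(t_+).
\]
By \eqref{taua}, $t_+\le3\theta\tau_0$ for large $n$. Theorem~\ref{ineq} and Lemma~\ref{twocopies} therefore yield
\[
0\le I_p(\theta,0)-I_p(\theta',0)\le(p-1)\big[J(3\theta\tau_0)-J(\theta'\tau_0)\big]+o(p\ell)=o(p\ell).
\]
Lemma~\ref{criteria}(ii) gives $m_p(\theta)\to1$.
\end{proof}

To prove Theorem~\ref{ineq}, we may pass to a subsequence along which $pa$ converges in $[0,\infty]$. The next three subsections treat the three possible kinds of limit. Throughout them, $\tau=\theta\tau_0$ and $s=\eta\tau_0$.

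\subsection{Few copies: averaging over stars}\label{few}

For $\bt=(t_{ij})_{i<j}$ with nonnegative entries, consider the \textbf{synchronisation experiment}
\[
T_{ij}=\sqrt{t_{ij}}\;\pi_j^*(\pi_i^*)^{-1}+W_{ij}\qquad(1\le i<j\le p),
\]
and let $\mathcal I(\bt)=I(\bi^*;T)$.

\begin{lemma}\label{stars}
If $t,s\ge0$ and $t_{ij}=2t/p+s\one_{i=1}$, then $\mathcal I(\bt)\ge(p-1)J(t+s)$.
\end{lemma}

\begin{proof}
Let $\mathbf u_k$ be the indicator of the pairs containing $k$. Each pair belongs to two such stars, so
\[
\bt=\frac tp\sum_{k=1}^p\mathbf u_k+s\,\mathbf u_1 .
\]
This is a convex combination of the vectors $(t+s)\mathbf u_k$. For each $k$, the elements $\pi_j^*(\pi_k^*)^{-1}$, $j\ne k$, are i.i.d.\ uniform and determine $\bi^*$. Since inversion is transposition, it follows that $\mathcal I((t+s)\mathbf u_k)=(p-1)J(t+s)$. Finally, $\mathcal I$ is concave by Proposition~\ref{immse}.
\end{proof}

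\begin{remark}\label{rkWH}
The lemma is non-asymptotic, and its proof also works for Haar measure on a compact group of orthogonal matrices. When all $t_{ij}$ equal $v$, it reads $\mathcal I\ge(p-1)J(pv/2)$. Revealing the copies one at a time gives $\mathcal I\ge\sum_{j<p}J(jv)$, which is the bound used for the orthogonal group in \cite[Theorem 12]{WH2}. By concavity of $J$, the bound from stars is always at least as strong.
\end{remark}

\begin{proposition}\label{transfer}
Assume that $pa\to0$, as is the case for fixed $p$. With $t_{ij}=2\tau/p+s\one_{i=1}$,
\[
I_p(\theta,\eta)=\mathcal I(\bt)+o(p\ell).
\]
\end{proposition}

\begin{proof}
Let $t_*=2\tau/p$. For $1\le k\le p$, let $\mathcal E_k$ be the experiment which reveals
\[
Z,\qquad Y_1,\dots,Y_k,\qquad \sqrt{t_*}\,B_j(\bi^*)+W_j''\quad(k<j\le p).
\]
The information about $\bi^*$ is $I_p(\theta,\eta)$ in $\mathcal E_p$. It is $\mathcal I(\bt)$ in $\mathcal E_1$, where $Y_1$ is independent of everything else.

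The experiments $\mathcal E_{k-1}$ and $\mathcal E_k$ differ in one observation. Apply Lemma~\ref{compare} in both directions, with $\D$ their common part and with $Y_k$ written as in \eqref{reg}. The two informations differ by at most
\begin{equation}\label{hybrid}
\frac14\E\max_M\Big|c_k|MY_{<k}|^2-t_*\|M\|_F^2\Big|,
\end{equation}
where $M$ ranges over the matrices $B_k(\bi^*)-B_k(\bi')$.

Condition on $\bi^*$. There are at most $|\G|^p$ such matrices. Each has rank at most $d$, with $\|M\|_{op}^2\le4p$ and $\|M\|_F^2\le4pd$. We can write $Y_{<k}=V^{1/2}\xi$, with $\xi\sim\N$ and $\Id\preceq V\preceq(1+pa)\Id$. So, for large $n$, $|MY_{<k}|^2=\xi^TA\xi$, where $A\succeq0$ has rank at most $d$ and
\begin{equation}\label{Abound}
\|A\|_{op}\le8p,\qquad \|M\|_F^2\le\Tr A\le(1+pa)\|M\|_F^2 .
\end{equation}
By \eqref{taua}, $\ell\asymp dpa^2$, so $p\ell=O(d(pa)^2)=o(d)$. Lemma~\ref{quad}(i) gives
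\[
\E\max_M|\xi^TA\xi-\Tr A|\le Cp\sqrt{dp\ell}=O(pd\cdot pa).
\]
Both $c_k$ and $t_*$ equal $a^2(1+O(pa))$, uniformly in $k$. Hence \eqref{hybrid} is $O(a^2pd\cdot pa)=o(\ell)$, uniformly in $k$. Summing over $k$ concludes the proof.
\end{proof}

Lemma~\ref{stars} and Proposition~\ref{transfer} prove Theorem~\ref{ineq} when $pa\to0$.

\subsection{Very many copies}

Assume that $pa\to\infty$. Then $\tau\sim a$, so $ad\asymp\ell$. By the chain rule,
\[
I(\bi^*;Y,Z)\ge I(\bi^*;Y,Z\mid X)-I(X;Y,Z\mid\bi^*).
\]
The last term equals $\frac d2\log(1+pa)=o(p\ell)$. Given $X$, the copies are independent. Lemma~\ref{compare} and \eqref{iso} then give
\[
I(\bi^*;Y,Z\mid X)\ge(p-1)\big(J(a+s)-Cad\delta\big).
\]
Since $a\ge\tau$, Theorem~\ref{ineq} follows in this case.

\subsection{The intermediate regime: a maximum principle}\label{inter}

Assume now that $pa\to\gamma\in(0,\infty)$. Then $p\ell\asymp d$ and $s=O(a)$. In this subsection and in Appendix~\ref{appcav}, constants depend only on $\gamma,\theta,\eta$.

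We shall remove the copies one at a time, replacing each by direct information about $X$. For $0\le k\le p-1$ and a $d\times d$ matrix $h\succeq0$, let $\D_{k,h}$ consist of
\[
h^{1/2}X+W_0\qquad\text{and}\qquad\big(\sqrt a\,g_iX+W_i,\ \sqrt s\,g_i+W_i'\big)\quad(1\le i\le k),
\]
where the $g_i$ are i.i.d.\ uniform in $\G$. With $\hat X=\E[X\mid\D_{k,h}]$, set
\[
F_k(h)=\KL(\Proba_{\D_{k,h}}\,\|\,\N),\qquad Q_k(h)=\E[\hat X\hat X^T],\qquad q_k(h)=\Tr Q_k(h).
\]
By the chain rule and \eqref{div}, $F_k$ is convex with gradient $\frac12Q_k$. The matrix $Q_k(h)$ is nondecreasing in $h$ and satisfies $0\preceq Q_k\preceq\Id$. Revealing $g_{k+1}$ turns a copy into a direct observation of $X$, so
\begin{equation}\label{sandwich}
q_k(h)\le q_{k+1}(h)\le q_k(h+a).
\end{equation}
Computing divergences between normal laws gives $F_0(h)=\frac12\Tr f(h)$ and
\begin{equation}\label{IF}
I_p(\theta,\eta)=\tfrac d2\big[f(pa)+(p-1)s\big]-F_{p-1}(a\Id).
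\end{equation}

For $g$ uniform in $\G$ and a matrix $S\succeq0$, let $\Psi(S)$ be the divergence of the law of $gS^{1/2}+W$ from $\N$. Its gradient is $\frac12\E[\hat g^T\hat g]$, where $\hat g$ is the posterior mean of $g$. Since $\|\hat g\|_{op}\le1$,
\begin{equation}\label{lip}
\Psi(S)\le\Psi(S+S')\le\Psi(S)+\tfrac12\Tr S'\qquad(S'\succeq0).
\end{equation}
Write $\Psi_*=\Psi((\tau+s)\Id)=\frac d2(\tau+s)-J(\tau+s)$. As $f(pa)\ge(p-1)\tau$, it is enough by \eqref{IF} to prove that
\begin{equation}\label{goal}
F_{p-1}(a\Id)\le(p-1)\Psi_*+o(d).
\end{equation}

The next lemma bounds the effect of one copy at points where $q_k$ varies slowly. It is proved in Appendix~\ref{appcav}.

\begin{lemma}\label{cavity}
Let $k\le p-2$, $\|h\|_{op}\le\gamma+1$ and $a\le u\le1$, and set $\Delta=q_k(h+u)-q_k(h)$. For $n$ large, uniformly in $k,h,u$,
\[
F_{k+1}(h)-F_k(h)\le\Psi\big(aQ_k(h)+s\big)+Ca\big(\sqrt{d\Delta}+d\delta/u\big).
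\]
\end{lemma}

To find points where $\Delta$ is small, we touch the convex function $F_{k+1}$ from above by a parabola. This idea comes from the Hamilton--Jacobi approach to inference, in particular the convex selection principle of \cite{CMX}.

\begin{proof}[Proof of \eqref{goal}]
Fix $0<\eps<1/4$ and set $u=\eps^3$. Take $n$ large enough that $a\le u$ and $pa\le\gamma+\frac12$. Define
\[
\Phi_k=\max\Big\{F_k(h+v)-\frac{\tau}{2a}\Tr h-\frac{d(v-\eps)^2}{2\eps}\ :\ 0\preceq h\preceq(p-1-k)a\Id,\ v\ge0\Big\}.
\]
Let $(h,v)$ attain $\Phi_{k+1}$, and put $\bar h=h+v$.

\emph{Step 1: $\Delta$ is small at $\bar h$.} The function $\chi(y)=F_{k+1}(h+y)$ is convex, and $\chi'(y)=\frac12q_{k+1}(h+y)\in[0,d/2]$. By optimality, $v\in[\eps,3\eps/2]$, so $\|\bar h\|_{op}\le\gamma+1$. Optimality also gives
\[
\chi(v+y)\le\chi(v)+y\chi'(v)+\frac{dy^2}{2\eps}\qquad(y\ge-v).
\]
By convexity, $\chi(v\pm2u)\ge\chi(v)\pm u\chi'(v)\pm u\chi'(v\pm u)$. Taking $y=\pm2u$, we get $|\chi'(v\pm u)-\chi'(v)|\le2du/\eps$. By \eqref{sandwich},
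\[
q_k(\bar h+u)-q_k(\bar h)\le q_{k+1}(\bar h+u)-q_{k+1}(\bar h-u)\le8d\eps^2 .
\]

\emph{Step 2: removing a copy.} Let $Q=Q_k(\bar h)$, and let $\Pi$ be the orthogonal projection onto the eigenspaces of $Q$ with eigenvalue above $\tau/a$. Then $\Pi(aQ-\tau)\succeq0$ and $aQ+s\preceq(\tau+s)\Id+\Pi(aQ-\tau)$. By \eqref{lip} and the convexity of $F_k$,
\[
\Psi(aQ+s)\le\Psi_*+\frac a2\Tr(\Pi Q)-\frac\tau2\Tr\Pi
\le\Psi_*+F_k(\bar h+a\Pi)-F_k(\bar h)-\frac{\tau}{2a}\Tr(a\Pi).
\]
The pair $(h+a\Pi,v)$ is admissible for $\Phi_k$. Lemma~\ref{cavity} and Step 1 therefore give
\begin{equation}\label{rec}
\Phi_{k+1}\le\Phi_k+\Psi_*+Cad\,(\eps+\delta\eps^{-3}).
\end{equation}

\emph{Step 3: the endpoints.} First, $F_{p-1}(a\Id)\le F_{p-1}(\eps\Id)\le\Phi_{p-1}$. Second, $f$ is $1$-Lipschitz on $[0,\infty)$, so
\[
\Phi_0\le d\eps+\frac d2\max_{0\le x\le(p-1)a}\Big(f(x)-\frac{\tau x}a\Big).
\]
The function being maximised is convex and vanishes at $0$. At the other endpoint it is at most $f(pa)-(p-1)\tau=pf(a)=o(1)$.

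Summing \eqref{rec} over $k$ now gives $F_{p-1}(a\Id)\le(p-1)\Psi_*+Cd\eps+o(d)$. Since $\eps$ is arbitrary, \eqref{goal} follows.
\end{proof}

This completes the proof of Theorem~\ref{ineq}.

\subsection{Exact alignment}

For exact alignment, we must repeat the argument of Section~\ref{few} with errors $o(1)$ rather than $o(\ell)$. This is possible because exact alignment of two copies forces $\G$ to have few elements near the identity.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\theta_2^{\exa}<\theta'<\theta$, and fix $\eps\in(0,1)$ with $(1+\eps)^2\theta'<(1-\eps)\theta$. Set
\[
t=e^{\theta'\tau_0}-1,\qquad r(g)=\|g-\Id\|_F^2,\qquad r_0=\min_{g\ne\Id}r(g).
\]

\emph{Step 1: balls are small.} In \eqref{two}, the maximum likelihood estimator has error probability $o(1)$. By symmetry, this probability is the same for every true value $g$. The divergence between the laws of the data under $g$ and under $\Id$ is $t\,r(g)/2$. Since these laws can be distinguished with vanishing error, $tr_0\to\infty$.

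Let $B_r=\{g:r(g)\le r\}$. Fano's inequality for the uniform prior on $B_r$ gives $(1-o(1))\log|B_r|\le tr/2$, uniformly in $r$. So $|B_r|\le e^{tr}$ for all $r$ when $n$ is large. As $t\to0$ and $r_0\to\infty$,
\begin{equation}\label{summable}
\sum_{g\ne\Id}e^{-c\,r(g)}\to0\qquad\text{for every fixed }c>0.
\end{equation}

\emph{Step 2: the two-copy entropy vanishes.} Write $v_g=(g-\Id)\xi$. By Lemma~\ref{quad}(ii) and \eqref{summable}, with high probability
\begin{equation}\label{rip}
(1-\eps)r(g)\le|v_g|^2\le(1+\eps)r(g)\qquad\text{for all }g\in\G .
\end{equation}
Fix one vector $\xi$ which satisfies \eqref{rip} and for which the conditional success probability is at least $1/2$. The set
\[
\mathcal K=\{w:\langle w,v_g\rangle\le\sqrt t\,|v_g|^2/2\text{ for all }g\}
\]
then has Gaussian measure at least $1/2$. By Gaussian concentration, $R=\mathrm{dist}(W,\mathcal K)$ satisfies $\E R^4\le C$.

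Keep $\xi$ fixed and replace $t$ in \eqref{two} by $y\ge(1+\eps)t$. By symmetry we may take the truth to be $\Id$. If $\hat g$ is the maximum likelihood estimator and $v=v_{\hat g}$, then
\[
\sqrt y\,|v|^2/2\le\langle W,v\rangle\le\sqrt t\,|v|^2/2+R|v|,
\]
so $|v|\le CR/\sqrt y$. Either $v=0$ or $|v|^2\ge(1-\eps)r_0$. Hence
\[
\E|v|^2\le\frac{\E|v|^4}{(1-\eps)r_0}\le\frac{C}{y^2r_0}.
\]
This bounds the minimum mean squared error for $g\xi$. The conditional entropy of $g$ tends to $0$ as $y\to\infty$. Integrating the I-MMSE relation shows that, at $y=(1+\eps)t$, it is at most $C/(tr_0)=o(1)$. By \eqref{rip} and Lemma~\ref{compare},
\[
J\big((1+\eps)^2t\big)=\ell-o(1).
\]

\emph{Step 3: passing to $p$ copies.} Let $t_*=\frac2p(1+\eps)^2t$. By Lemma~\ref{stars}, the synchronisation experiment with all $t_{ij}=t_*$ has information $(p-1)\ell-o(1)$. At strength $\theta$, we have $t_*\le(1-\eps)c_k$ and $c_k\le1$ for all $k$ when $n$ is large.

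Consider the experiments $\mathcal E_k$ of Proposition~\ref{transfer}, with this $t_*$ and with $s=0$. By Lemma~\ref{compare}, \eqref{Abound} and Lemma~\ref{quad}(ii), the information lost in passing from $\mathcal E_{k-1}$ to $\mathcal E_k$ is at most
\[
\E\max_M\Big((1-\eps)\|M\|_F^2-|MY_{<k}|^2\Big)\le2\,\E\sum_{M\ne0}\|M\|_F^2\,e^{-c\|M\|_F^2}.
\]
Given $\bi^*$, the $j$th block of $M$ has the form $\pi_k^*(\pi_j^*)^{-1}(\Id-g_j)$ with $g_j\in\G$, and $\|M\|_F^2=\sum_{j<k}r(g_j)$. The last sum is therefore at most
\[
C\Big[\Big(\sum_{g\in\G}e^{-c\,r(g)/2}\Big)^{k-1}-1\Big],
\]
which is $o(1)$ by \eqref{summable}. Thus $H(\bi^*\mid Y)=o(1)$. The error probability of the posterior mode is at most this entropy, because $1-x\le-\log x$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{aon}]
The first claim is immediate from Theorem~\ref{main}(i). For the second, we use \cite[Theorem 2]{NZ}. Let $x,x'$ be independent and uniform on a set of $N\to\infty$ unit vectors, and suppose that $\Proba(\langle x,x'\rangle\ge q)\le N^{-2q/(1+q)+o(1)}$ for each $q\in[0,1]$. That theorem states that the minimum mean squared error for $x$, given $\sqrt{2\theta\log N}\,x+W$, tends to $1$ if $\theta<1$ and to $0$ if $\theta>1$.

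Take $x=g/\sqrt d$ and integrate to get $J(\theta\tau_0)=\min(\theta,1)\ell+o(\ell)$. Lemma~\ref{twocopies} and the monotonicity of $m_2$ give $\theta_2^{\prt}=\theta_2^{\alm}=1$.
\end{proof}

Let us check \eqref{nz} for the two examples given in the introduction. A permutation with $\alpha n$ fixed points fixes a proportion $\alpha^k+O(1/n)$ of the $k$-subsets. The proportion of permutations with at least $j$ fixed points is at most $1/j!$. So the left side of \eqref{nz} is at most $(n!)^{-q^{1/k}+o(1)}$, and $q^{1/k}\ge\sqrt q\ge2q/(1+q)$.

In $GL_n(\mathbb F_2)$, an element $g$ fixing a proportion at least $q>0$ of $\mathbb F_2^n$ differs from the identity by a matrix of rank at most $\log_2(1/q)$. There are $2^{O(n)}$ such elements, out of $2^{n^2-O(1)}$.

\begin{proof}[Proof of Corollary \ref{gain}]
The bounds involving $p/2$ restate Theorem~\ref{main}. For fixed $p$, at strength $\theta$, we have $a^2\sim2\theta\tau_0/p$. Discarding $p-2$ copies leaves a two-copy problem of strength $2\theta/p+o(1)$. Revealing all alignments but one, as in \cite{EG} and \cite{AH2}, leaves by \eqref{two} a two-copy problem of strength $2(p-1)\theta/p+o(1)$. Hence
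\begin{equation}\label{trivial}
\theta_p^{\prt}\le\frac p2\,\theta_2^{\prt},\qquad
\theta_p^{\bullet}\ge\frac p{2(p-1)}\,\theta_2^{\bullet}\quad\text{for }\bullet\in\{\alm,\exa\}.
\end{equation}
These are the remaining bounds.
\end{proof}

\section{Extremal groups: proof of Theorem \ref{examples}}\label{proofex}

In this section $p$ is fixed. By Lemma~\ref{compare}, two Gaussian channels whose signals have the same pairwise distances carry the same information. We use this in both constructions.

\subsection{A group for which extra copies barely help}

The first group has one global shift and many local shifts. No overlap is possible without the global shift, and the evidence for it comes from the local shifts. That evidence grows exponentially with the squared correlation, but only linearly with the number of pairs of copies.

Fix $\lambda>0$ so large that $\mu:=\lambda+\log(p+1)\le(1+\eps)\lambda$. Let $b$ be a large fixed integer, chosen below, and set
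\[
\beta=\frac{pe^\lambda}{2b},\qquad L=\lceil e^{\beta n}\rceil .
\]
The group $\G=\Z_L\times\Z_b^n$ acts on $E=\Z_L\times\{1,\dots,n\}\times\Z_b$ by
\[
(z,x)\cdot(y,\nu,w)=(y+z,\ \nu,\ w+x_\nu).
\]
We have $d=Lbn$ and $\ell\sim\kappa n/2$, where $\kappa=2(\beta+\log b)$. So \eqref{H} holds and $\tau_0\sim\kappa/(Lb)$. For $g=(z,x)$ and $g'=(z',x')$,
\begin{equation}\label{kernel}
\Tr(g^Tg')=Lb\,\one_{z=z'}\,\#\{\nu:x_\nu=x'_\nu\}.
\end{equation}

\emph{Two copies.} Let $t=\mu/(Lb)$. Given $z$, the channel $\sqrt t\,g+W$ is equivalent by \eqref{kernel} to $n$ independent channels $\sqrt\mu\,e_{x_\nu}+W$, where $(e_w)$ is the standard basis of $\R^b$. Let $\psi$ be the divergence of the output of one such channel from $\N$. By \eqref{div},
\[
J(t)\le\log L+n\Big(\frac\mu2-\psi\Big)=\frac{td}2-n(\psi-\beta)+o(1).
\]
We have $\psi=\E[U\log U-U+1]$, where $U$ is the average of $b$ independent copies of $e^{\sqrt\mu\,\zeta-\mu/2}$, with $\zeta$ standard normal. The integrand is nonnegative, and is equivalent to $(U-1)^2/2$ as $U\to1$. The central limit theorem and Fatou's lemma give
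\[
\liminf_{b\to\infty}b\psi\ge\frac{e^\mu-1}2>\frac{pe^\lambda}2 .
\]
So $\psi>\beta$ for $b$ large. The function $td/2-J(t)$ is nondecreasing in $t$, and is at least $c\ell$ at $t=\mu/(Lb)$. Lemma~\ref{twocopies} then gives $\theta_2^{\prt}\le\mu/\kappa$.

\emph{$p$ copies.} Consider a synchronisation experiment with all $t_{ij}\le\lambda/(Lb)$. Its divergence from $\N$ is at most the logarithm of the second moment of its likelihood ratio under $\N$. By \eqref{div} and \eqref{kernel},
\[
\frac d2\sum_{i<j}t_{ij}-\mathcal I(\bt)\le\log\E\exp\Big(\lambda\sum_{i<j}\one_{z_i=z_j}\,\#\{\nu:x_{i,\nu}=x_{j,\nu}\}\Big),
\]
where the $(z_i,x_i)$, $i\le p$, are i.i.d.\ uniform in $\G$. Sum over the partition $\mathcal P$ of $\{1,\dots,p\}$ induced by equality of the $z_i$. The expectation is at most
\[
\sum_{\mathcal P}\prod_{B\in\mathcal P}L^{1-|B|}\,\omega_{|B|}^{\,n},\qquad
\omega_k=\E\exp\big(\lambda\,\#\{i<j\le k:w_i=w_j\}\big),
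\]
with $w_1,\dots,w_k$ i.i.d.\ uniform in $\Z_b$. We have $\omega_1=1$. For $2\le k\le p$ and $b$ large,
\[
\omega_k=1+\binom k2\frac{e^\lambda-1}b+O(b^{-2})\le e^{(k-1)\beta}.
\]
Fix $b$ satisfying this and $\psi>\beta$. Every product is then at most $1$, so $\mathcal I(\bt)=\frac d2\sum_{i<j}t_{ij}-O(1)$.

Let $0<\theta<p\lambda/(2\kappa)$, and choose $\eta>0$ with $2\theta/p+\eta<\lambda/\kappa$. Proposition~\ref{transfer} gives
\[
I_p(\theta,\eta)=(p-1)(\theta+\eta)\ell-o(\ell).
\]
By Lemma~\ref{criteria}(i), $\theta_p^{\prt}\ge p\lambda/(2\kappa)$. Hence $\theta_2^{\prt}>0$ by \eqref{trivial}, and
\[
\Gamma_p^{\prt}\le\mu/\lambda\le1+\eps .
\]
This proves Theorem~\ref{examples}(i). \qed

\subsection{A group for which every extra copy counts}

The second group consists of $n$ bits, each observed with little noise, together with a weak check on the whole string. The check identifies the string once the bits leave little enough uncertainty. With $p$ copies, any error in a bit is exposed to at least $p-1$ comparisons.

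Let $K$ be a large fixed integer and let $\G=\Z_2^n$. The set $E$ is the disjoint union of
\begin{itemize}
\item $K2^n$ copies of $\{1,\dots,n\}\times\Z_2$, on which $x$ acts by $(\nu,w)\mapsto(\nu,w+x_\nu)$;
\item $2n$ copies of $\G$, on which $x$ acts by translation.
\end{itemize}
We have $d=2n(K+1)2^n$, so \eqref{H} holds. Also $\tau_0=\kappa/(K2^n)$, where now $\kappa=K\log2/(K+1)$. Distinct elements have overlap at most $K/(K+1)$, so almost exact and exact alignment are equivalent for any fixed number of copies. If $g,g'$ are the matrices of $x,x'$, then
\begin{equation}\label{dist}
\frac{\|g-g'\|_F^2}{K2^n}=4\,\#\{\nu:x_\nu\ne x'_\nu\}+\frac{4n}K\one_{x\ne x'} .
\end{equation}

\emph{Two copies.} Fix $\alpha\in(0,1)$ with $\alpha(p-1)\le\eps$. Let $\mu=2(1-\alpha)\log K$ and $t=\mu/(K2^n)$. By \eqref{dist}, the channel $\sqrt t\,g+W$ is equivalent to observing, in standard normal noise, the $n$ numbers $\sqrt\mu\,(-1)^{x_\nu}$ and the vector $\sqrt{2\mu n/K}\,e_x\in\R^{\G}$.

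The conditional entropy of a bit given its noisy value is at least the optimal error probability $\Proba(\zeta>\sqrt\mu)$. By \eqref{div}, the vector carries information at most $\mu n/K$. Thus
\[
J(t)\le\ell-n\big(\Proba(\zeta>\sqrt\mu)-\mu/K\big).
\]
As $K\to\infty$, $\Proba(\zeta>\sqrt\mu)=K^{-1+\alpha+o(1)}$, which exceeds $\mu/K$. For $K$ large, Lemma~\ref{twocopies} and Fano's inequality rule out exact alignment in \eqref{two}. Therefore $\theta_2^{\alm}=\theta_2^{\exa}\ge\mu/\kappa$.

\emph{$p$ copies.} Let $\lambda=2\log K/(p-1)$, and consider the synchronisation experiment with all $t_{ij}=\lambda/(K2^n)$. Take a candidate alignment, and suppose that there are exactly $j\ge1$ coordinates $\nu$ in which it differs from the truth for some copy. The first copy is never wrong, so each such coordinate affects at least $p-1$ pairs.

By \eqref{dist}, the squared distance between the two signals is at least $4\lambda((p-1)j+n/K)$. A signal at distance $R$ from the true one has larger likelihood with probability at most $e^{-R^2/8}$. By a union bound, maximum likelihood fails with probability at most
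\[
e^{-\lambda n/(2K)}\big(1+2^pe^{-(p-1)\lambda/2}\big)^n\le\exp\Big(\frac nK\Big(2^p-\frac\lambda2\Big)\Big).
\]
For $K$ large this tends to $0$, and Fano's inequality gives $\mathcal I(\bt)=(p-1)\ell-o(\ell)$.

Let $\theta'=p\lambda/(2\kappa)$. By Proposition~\ref{transfer}, $I_p(\theta',0)=(p-1)\ell-o(\ell)$. Since $I_p$ never exceeds $(p-1)\ell$, Lemma~\ref{criteria}(ii) applies at every $\theta>\theta'$. So $\theta_p^{\alm}=\theta_p^{\exa}\le\theta'$. By \eqref{trivial}, $\theta_2^{\alm}<\infty$, and
\[
\Gamma_p^{\alm}=\Gamma_p^{\exa}\ge\mu/\lambda=(1-\alpha)(p-1)\ge p-1-\eps .
\]
This proves Theorem~\ref{examples}(ii). \qed

\appendix

\section{Two bounds on Gaussian quadratic forms}\label{appquad}

These are standard estimates of Hanson--Wright type.

\begin{lemma}\label{quad}
Let $\xi$ be a standard normal vector of any dimension.
\begin{enumerate}
\item[(i)] Let $A_1,\dots,A_N$ be symmetric, of rank at most $d$ and operator norm at most $b$. If $\log(2N)\le d$, then
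\[
\E\max_j|\xi^TA_j\xi-\Tr A_j|\le5b\sqrt{d\log(2N)}.
\]
\item[(ii)] If $0\preceq A\preceq b\Id$ and $0<\eps\le1$, then
\[
\Proba\big(|\xi^TA\xi-\Tr A|>\eps\Tr A\big)\le2\exp\big(-\eps^2\Tr A/(8b)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $b=1$. For $|x|\le1/4$ we have $-\frac12\log(1-2x)-x\le2x^2$. Diagonalising $A$ gives
\[
\log\E e^{\lambda(\xi^TA\xi-\Tr A)}\le2\lambda^2\|A\|_F^2\qquad(|\lambda|\le1/4).
\]
In (i), the expectation is thus at most $\log(2N)/\lambda+2\lambda d$; take $\lambda=\frac14\sqrt{\log(2N)/d}$. In (ii), use $\|A\|_F^2\le\Tr A$ and Chernoff's bound with $\lambda=\pm\eps/4$.
\end{proof}

\section{Proof of Lemma \ref{cavity}}\label{appcav}

We keep the notation of Section~\ref{inter}. Let $\Lambda_{k,h}$ be the logarithm of the density of $\Proba_{\D_{k,h}}$ with respect to $\N$, evaluated at $\D_{k,h}$. Thus $\E\Lambda_{k,h}=F_k(h)$.

\emph{Step 1: concentration.} We claim that, for $\|h\|_{op}\le\gamma+2$,
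\begin{equation}\label{conc}
\log\E e^{\lambda(\Lambda_{k,h}-F_k(h))}\le C\lambda^2d\qquad(|\lambda|\le c).
\end{equation}
Multiplying the $i$th pair in $\D_{k,h}$ on the left by an element of $\G$ changes neither the density nor the posterior law of $X$. We may therefore multiply it by $g_i^{-1}$. The data then become an affine function of a standard normal vector, consisting of $X$ and the permuted noises. The linear part has squared norm at most $1+ka+\|h\|_{op}\le C$.

The gradient of the log-density is the posterior mean of the signal $(h^{1/2}X,\sqrt a\,g_iX,\sqrt s\,g_i)_{i\le k}$. Its squared norm is at most
\[
(\|h\|_{op}+ka)\,\E\big[|X|^2\mid\D_{k,h}\big]+ksd\le C\big(\E\big[|X|^2\mid\D_{k,h}\big]+d\big).
\]
The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} gives $\E e^{\phi-\E\phi}\le\E e^{\pi^2|\nabla\phi|^2/8}$ for a smooth integrable function $\phi$ of a standard normal vector. Together with the conditional Jensen inequality, it yields
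\[
\E e^{\lambda(\Lambda_{k,h}-F_k(h))}\le\E e^{C\lambda^2(|X|^2+d)}.
\]
This implies \eqref{conc}.

\medskip
From now on, write $\D=\D_{k,h}$, $\Lambda=\Lambda_{k,h}$, $\hat X=\E[X\mid\D]$ and $Q=Q_k(h)$.

\emph{Step 2: a uniform bound on overlaps.} We claim that
\begin{equation}\label{unif}
\E\max_{g\in\G}\big(\hat X^Tg\hat X-\Tr(gQ)\big)\le2\Delta+Cd\delta/u .
\end{equation}
Let $A_g=(2\Id+g+g^T)/4$, so that $0\preceq A_g\preceq\Id$. Add to $\D$ the observation $T_g=\sqrt u\,A_g^{1/2}X+W$, and let $\Lambda_g$ be the log-density of $(\D,T_g)$ with respect to $\N$, evaluated at the data. The two direct observations of $X$ combine into one, so $\Lambda_g$ has the same law as $\Lambda_{k,h+uA_g}$.

The divergence of any law from $\N$ is at least half the squared norm of its mean. Hence
\[
\E[\Lambda_g\mid\D]-\Lambda=\KL(\Proba_{T_g\mid\D}\,\|\,\N)\ge\frac u2\hat X^TA_g\hat X .
\]
On the other hand, $Q_k$ is nondecreasing, so
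\[
\E\Lambda_g-\E\Lambda\le\frac u2\Tr\big(A_gQ_k(h+u)\big)\le\frac u2\big(\Tr(A_gQ)+\Delta\big).
\]
Subtract these inequalities, maximise over $g$ and take expectations. This gives
\[
\frac u2\,\E\max_g\big(\hat X^TA_g\hat X-\Tr(A_gQ)-\Delta\big)\le\E\max_g(\Lambda_g-\E\Lambda_g).
\]
By \eqref{conc} with $\lambda=\delta$, the right side is at most $\ell/\delta+Cd\delta\le Cd\delta$. Finally,
\[
\hat X^Tg\hat X-\Tr(gQ)=2\big(\hat X^TA_g\hat X-\Tr(A_gQ)\big)-\big(|\hat X|^2-\Tr Q\big).
\]
The last term has mean zero and does not depend on $g$. This proves \eqref{unif}.

\emph{Step 3: interpolation.} Let $g$ be a fresh uniform element of $\G$. For $x\in[0,1]$, set
\[
T_x=\Big(\sqrt{xa}\,gX+W,\ \ \sqrt{(1-x)a}\,gQ^{1/2}+W',\ \ \sqrt s\,g+W''\Big),
\]
and let $\phi(x)=\E\KL(\Proba_{T_x\mid\D}\,\|\,\N)$. Then $\phi(1)=F_{k+1}(h)-F_k(h)$ and $\phi(0)=\Psi(aQ+s)$. Write $\D'=(\D,T_x)$ and $\hat g=\E[g\mid\D']$. By \eqref{div},
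\[
\phi'(x)=\frac a2\Big(\E\big|\E[gX\mid\D']\big|^2-\E\|\hat gQ^{1/2}\|_F^2\Big).
\]

Let $\tilde X=\E[X\mid\D',g]$. Given $g$, the observation $T_x$ only adds a direct observation of $X$ with signal-to-noise ratio $xa\le u$. Therefore
\[
\E|\tilde X-\hat X|^2=q_k(h+xa)-q_k(h)\le\Delta .
\]
We have $\E[gX\mid\D']-\hat g\hat X=\E[g(\tilde X-\hat X)\mid\D']$, and both vectors on the left have $L^2$ norm at most $\sqrt d$. Consequently
\[
\E\big|\E[gX\mid\D']\big|^2\le\E|\hat g\hat X|^2+2\sqrt{d\Delta}.
\]
Since $\G$ is a group, $P=\hat g^T\hat g$ is a convex combination of elements of $\G$. So \eqref{unif} gives
\[
\E|\hat g\hat X|^2-\E\|\hat gQ^{1/2}\|_F^2=\E\big[\hat X^TP\hat X-\Tr(PQ)\big]\le2\Delta+Cd\delta/u .
\]
As $\Delta\le d$, we conclude that $\phi'(x)\le Ca(\sqrt{d\Delta}+d\delta/u)$. Integrating over $[0,1]$ proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{AH1} T. Ameen and B. Hajek. Sharp detection threshold for correlation among multiple unlabeled Gaussian networks. arXiv:2504.16279.

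\bibitem{AH2} T. Ameen and B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450.

\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} 5 (2022).

\bibitem{EG} B. Even and L. Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. arXiv:2512.00610.

\bibitem{Gan} L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. \emph{Mathematical and Scientific Machine Learning}, PMLR 145 (2022), 314--335.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.

\bibitem{NZ} J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS} (2020). arXiv:2007.11138.

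\bibitem{PP} M. Payar\'o and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55 (2009), 3613--3628.

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer (1986), 167--241.

\bibitem{RPD} G. Reeves, H. D. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{IEEE International Symposium on Information Theory} (2018).

\bibitem{RBO} E. Romanov, T. Bendory and O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. \emph{SIAM J. Math. Data Sci.} 3 (2021). arXiv:2007.11482.

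\bibitem{VM} L. Vassaux and L. Massouli\'e. The feasibility of multi-graph alignment: a Bayesian approach. arXiv:2502.17142.

\bibitem{WH1} R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892.

\bibitem{WH2} R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

\bibitem{WXY} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory} 68 (2022), 5391--5417.

\bibitem{YWF} K. Y. Yang, T. L. H. Wee and Z. Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.

\end{thebibliography}

\end{document}
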